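# The Exact Range of the Riccati Design for Leader-Following Consensus Under Switching Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader-following consensus of $N$ identical linear agents under switching directed graphs is studied. The usual gain comes from a Riccati inequality that involves the network only through one number $\delta$. We find the values of $\delta$ for which this design succeeds for every stabilizable agent and every solution of the inequality, once the windows of joint connectivity are short enough. Suppose that the window averages of the graph matrices range over a compact set. Then the design succeeds if and only if $\delta$ is at most the supremum of the decay rates that a common quadratic Lyapunov function certifies for this set. Above that threshold some agent, with at most $N(N+1)/2$ inputs but possibly of high order, diverges for arbitrarily short windows. Applied to the graphs themselves, the same criterion is exact for each periodic signal, whatever its dwell times. It follows that the eigenvalue rule of Ni, Wang and Xiong is valid for undirected and for acyclic networks, but false in general. Every connected digraph with a directed cycle has a finite set of link schedules for which each $\delta>0$ fails for some harmonic oscillator. The observer-based design has the same threshold.

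## 1. Introduction

In the leader-following consensus problem, a group of agents must track a leader using only relative information from their neighbors. For identical linear time invariant (LTI) agents on a fixed directed graph, the problem has a standard solution [2, 3]. One solves a Riccati inequality containing a parameter $\delta$, which we call its *level*. Any positive level up to the least real part of the eigenvalues of the graph matrix works, and it works for all stabilizable agents.

Under switching, the known results use additional structure. Passive agents on balanced or symmetric graphs are treated in [4], and neutrally stable agents on undirected graphs in [5]. The results for exponentially unstable agents in [6] and in the recent paper [7] also need undirected graphs. Directed graphs are allowed in [8], provided that each has a spanning tree and the dwell time is long relative to a decay rate built into the gain. The fast switching results [9, 10] assume that the graph has one fixed average.

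Ni, Wang and Xiong [1] considered jointly connected directed graphs whose average may change from one window to the next. They proposed the level $\bar\delta$, the least real part of the eigenvalues of all the averages, or any smaller positive level. Which levels actually work in this setting? We answer this question exactly, and the answer differs from [1, Theorem 3.5]. The argument there passes, through [1, Lemma 2.4], from stability of each averaged system to stability of the switched system without a common Lyapunov function.

The correct threshold is the best decay rate $\delta_Q$ of a common quadratic Lyapunov function for the averages. Its sufficiency is a standard computation, and our contribution is its necessity. Consensus matrices need not have a common quadratic Lyapunov function [11]. This alone does not imply instability, since integrator agents converge anyway [12]. We show that the absence of such a function always produces instability for some LTI agent. The closest earlier evidence is a simulation in [4], in which oscillators fail to synchronize on one switching digraph.

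Related necessity results include Shamma's theorem on constant scalings [13], converse passivity theorems [14] and Paulsen's similarity theorem [15]. They suggest that a property shared by a large enough class of interconnections should have a quadratic certificate. Here the class is restricted to $N$ identical copies of one LTI system, coupled through a memoryless switched matrix. We build the destabilizing agent from a dual certificate and a traveling pulse.

The contributions are the following.

- A level $\delta$ works for all agents and all solutions of the Riccati inequality, under sufficiently short windows, if and only if $\delta\le\delta_Q$. This holds for state feedback and for the observer-based protocol.
- For a given periodic signal, the same criterion is exact with the graphs in place of the averages. The order of the graphs and their dwell times play no role.
- If the links of a connected digraph can be scheduled freely, the level $\bar\delta$ always works if and only if the digraph has no directed cycle.

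Section 2 formulates the problem and collects the lemmas. Section 3 proves the state feedback results, and Section 4 treats observers. Section 5 works out two examples and Section 6 concludes.

## 2. Problem Formulation and Preliminaries

Consider a leader and $N$ followers,
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,$$
where $x_i\in\mathbb R^n$ and $B$ has full column rank. They communicate over a directed graph on $\{0,1,\dots,N\}$ with no edge into $0$. An edge $(j,i)$ means that $i$ hears $j$. The graph is *connected* if every node can be reached from $0$. Several graphs are *jointly connected* if their union is connected. The *structure matrix* of a graph is
$$\mathcal H=\sum_{\text{edges }(j,i)}\mathbf e_i(\mathbf e_i-\mathbf e_j)^T\in\mathbb R^{N\times N},$$
where $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis and $\mathbf e_0=0$.

A switching signal $\sigma$ is piecewise constant with a positive dwell time, and it selects the graph at each instant. Let $\mathcal N_i(t)$ be the set of nodes that $i$ hears at time $t$, possibly including the leader. The protocol is
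$$u_i=Kz_i,\qquad z_i=\sum_{j\in\mathcal N_i(t)}(x_j-x_i).$$
The stacked errors $\varepsilon_i=x_i-x_0$ satisfy
$$\dot\varepsilon=[I_N\otimes A-\mathcal H_{\sigma(t)}\otimes BK]\,\varepsilon. \tag{1}$$
*Consensus* means that $\varepsilon(t)\to0$ for all initial states. We call a periodic linear system *unstable* if its monodromy matrix has an eigenvalue of modulus greater than one.

**Definition 2.1 (Averages and admissible signals).**

- A *set of averages* is a nonempty compact set $\mathcal S$ of matrices, each of which is a convex combination, with positive weights, of the structure matrices of jointly connected graphs.
- A signal is *$(\mathcal S,T)$-admissible* if $[0,\infty)$ splits into consecutive windows $[t_k,t_{k+1})$ of length at most $T$, on each of which the mean of $\mathcal H_{\sigma(t)}$ lies in $\mathcal S$.

The setting of [1] is obtained by fixing the lists of graphs that may form a window and a positive lower bound on their shares of its length.

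**Definition 2.2 (Riccati triples and safe levels).** Let $\delta\ge0$.

- A *Riccati triple of level $\delta$* is a triple $(A,B,P)$, of any dimensions, with $P>0$ and
$$PA+A^TP-2\delta PBB^TP+I_n<0. \tag{2}$$
Its gain is $K=B^TP$.
- The level $\delta$ is *safe* for $\mathcal S$ if, for every Riccati triple of level $\delta$, there is $T>0$ such that its gain achieves consensus under all $(\mathcal S,T)$-admissible signals.

For $\delta>0$, inequality (2) is solvable exactly when $(A,B)$ is stabilizable. A triple of level $0$ has Hurwitz $A$ and is a triple of every level. We read [1, Theorem 3.5] as the claim that the number $\bar\delta$ below is safe. Thus "small enough" may depend on the agent, the gain and $\mathcal S$.

**Definition 2.3 (Margins).** For a nonempty compact set $\mathcal S$ of real square matrices, let $\bar\delta(\mathcal S)$ be the least real part of an eigenvalue of a member of $\mathcal S$. Let
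$$\delta_Q(\mathcal S)=\sup\{\gamma\in\mathbb R:\ \text{some } Q>0 \text{ satisfies } QH+H^TQ\ge2\gamma Q \text{ for all } H\in\mathcal S\}. \tag{3}$$

Testing (3) on eigenvectors gives $\delta_Q\le\bar\delta$. A common similarity does not change $\delta_Q$, and subtracting $\delta I$ from all the matrices lowers it by $\delta$. For a finite union of polytopes, $\delta_Q$ is found by bisection on linear matrix inequalities at the vertices [16].

The first lemma contains the standard averaging facts that we need.

**Lemma 2.4.** Let $\mathcal S$ be a set of averages, and let $\mathcal A(H)=I_N\otimes A-H\otimes M$ for given matrices $A,M$.

1. Suppose that in some induced norm $\|e^{t\mathcal A(H)}\|\le e^{-ct}$ for all $H\in\mathcal S$ and $t\ge0$, where $c>0$. Then for small $T$, the system $\dot\varepsilon=\mathcal A(\mathcal H_{\sigma(t)})\varepsilon$ is exponentially stable under every $(\mathcal S,T)$-admissible signal.
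2. Suppose that $\dot\varepsilon=\mathcal A(H(t))\varepsilon$ is unstable for a periodic step function $H(\cdot)$ with values in $\mathcal S$. Then for every $T>0$, the system $\dot\varepsilon=\mathcal A(\mathcal H_{\sigma(t)})\varepsilon$ is unstable under some periodic $(\mathcal S,T)$-admissible signal.
3. Let $F_\mu(t)$ be piecewise continuous, $2\pi$-periodic matrix functions with $F_\mu\to F_0$ uniformly as $\mu\to0$. If the mean of $F_0$ has an eigenvalue $\lambda$ with positive real part, then $\dot y=\mu F_\mu(t)y$ is unstable for all small $\mu>0$.

**Proof:** Let $\|F(t)\|\le L$ on an interval of length $h\le1/L$. Let $\bar F$ be its mean and $\Phi$ the transition matrix across the interval. The Peano–Baker series gives
$$\|\Phi-I-h\bar F\|\le L^2h^2,\qquad \|\Phi-e^{h\bar F}\|\le2L^2h^2. \tag{4}$$

(1) There are finitely many graphs, so one $L$ serves for all signals. For small $T$, each window of length $h\le T$ has $\|\Phi\|\le e^{-ch}+2L^2h^2\le e^{-ch/2}$. The growth inside a window is at most $e^{LT}$.

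(2) Cut each interval on which $H(\cdot)$ is constant into $\nu$ equal windows. In each window, run the graphs that make up this value of $H$, with their weights as time shares. By (4) and telescoping, the monodromy matrix changes by $O(1/\nu)$. For large $\nu$ the windows are shorter than $T$ and the spectral radius still exceeds one.

(3) By (4), the monodromy matrix $\Phi$ is such that $(\Phi-I)/(2\pi\mu)$ tends to the mean of $F_0$. Hence $\Phi$ has an eigenvalue $1+2\pi\mu(\lambda+o(1))$. ∎

**Lemma 2.5.** If the members of a compact set $\mathcal S$ are block upper triangular, with sets of diagonal blocks $\mathcal S_1,\dots,\mathcal S_s$, then $\delta_Q(\mathcal S)\ge\min_b\delta_Q(\mathcal S_b)$.

**Proof:** Let $\gamma<\gamma'<\min_b\delta_Q(\mathcal S_b)$. Choose a basis in each block so that $Q=I$ works there with rate $\gamma'$. Conjugation by $\operatorname{diag}(I,\eta I,\eta^2I,\dots)$ makes the off-diagonal blocks $O(\eta)$, uniformly on $\mathcal S$. For small $\eta$ we get $H+H^T\ge2\gamma I$ for every transformed $H$. ∎

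A set of real matrices is *irreducible* if its members have no common real invariant subspace other than the trivial ones. The next lemma is a form of the theorem of alternatives for Lyapunov inequalities [16].

**Lemma 2.6.** Let $\mathcal S\subset\mathbb R^{N\times N}$ be compact and irreducible, with $\delta_Q(\mathcal S)<0$. After a common similarity, there are $m\le N(N+1)/2$ matrices $H_j\in\mathcal S$, not necessarily distinct, and vectors $v_j\in\mathbb R^N$ such that
$$\sum_{j=1}^m v_jv_j^T=I_N,\qquad G+G^T<0,\quad\text{where } G=\sum_{j=1}^mH_jv_jv_j^T. \tag{5}$$

The last lemma supplies a pulse, which is the Dolph–Chebyshev window [17]. We write $\jmath^2=-1$.

**Lemma 2.7.** For any $\beta\in(0,\pi)$ and $\eta>0$ there is a trigonometric polynomial $\phi(\theta)=\sum_{|k|\le d}\phi_ke^{\jmath k\theta}$ such that $\phi_k=\phi_{-k}\ge1$ for all $|k|\le d$, and $|\phi(\theta)|\le\eta$ for $\beta\le|\theta|\le\pi$.

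Lemmas 2.6 and 2.7 are proved in the Appendix.

## 3. Leader-Following Consensus With the Riccati Gain

This section determines the safe levels. The main step is to turn a negative value of $\delta_Q$ into a dissipative agent that the switching destabilizes.

The agent is a ring, around which a wave travels once per switching period. It has $m$ ports on the ring. A pulse timed with the switching passes port $j$ while $H_j$ is active. The pulse therefore feels the operator $\sum_jH_j\otimes v_jv_j^T$ instead of the time average of the graph matrices.

**Lemma 3.1.** Let $\mathcal S\subset\mathbb R^{N\times N}$ be compact, with $\delta_Q(\mathcal S)<0$. There are $m\le N(N+1)/2$ matrices $H_1,\dots,H_m\in\mathcal S$ with the following property. Let $H(\cdot)$ be any periodic step function with values in $\mathcal S$ that equals each $H_j$ on some interval. Then there are real matrices $A_0$ and $W_0$, with
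$$A_0+A_0^T<0,\qquad W_0=W_0^T\ge0,\qquad \operatorname{rank}W_0\le m,$$
for which the following system is unstable:
$$\dot\varepsilon=[I_N\otimes A_0-H(t)\otimes W_0]\,\varepsilon. \tag{6}$$

**Proof:** *Step 1: reductions.* A maximal chain of common invariant subspaces puts $\mathcal S$ in block triangular form with irreducible diagonal blocks. By Lemma 2.5, one of these blocks has $\delta_Q<0$. System (6) and its monodromy matrix are block triangular in the same way, so it is enough to destabilize that block. We may thus assume that $\mathcal S$ is irreducible and that (5) holds.

Rescaling time multiplies $A_0$ and $W_0$ by a positive constant, so we may take the period to be $2\pi$. Choose $s_1,\dots,s_m$ and $\beta\in(0,\pi)$ with
$$H(t)=H_j\quad\text{for } |t-s_j|\le\beta.$$
Let $L$ be the largest spectral norm of a member of $\mathcal S$. Fix $\alpha>0$ with $G+G^T\le-6\alpha I$. Take $\phi$ and $d$ from Lemma 2.7 with $\eta=\alpha/(2LN)$.

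*Step 2: the agent.* The state space $\mathcal X$ consists of the real trigonometric polynomials of degree at most $d$ whose values are row vectors of length $N$:
$$f(\theta)=\sum_{|k|\le d}f_ke^{\jmath k\theta},\qquad \langle f,g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)g(\theta)^T\,d\theta.$$
An orthonormal basis identifies $\mathcal X$ with $\mathbb R^n$, where $n=N(2d+1)$. We define three operators on $\mathcal X$.

First, let $Jf=-f'$. It is skew-symmetric, $(e^{tJ}f)(\theta)=f(\theta-t)$, and $e^{2\pi J}=I$.

Second, let $D(\theta)=\sum_{|k|\le d}e^{\jmath k\theta}$ and $b_j(\theta)=D(\theta-s_j)v_j^T$. Then $\langle f,b_j\rangle=f(s_j)v_j$. Put $Wf=\sum_j\langle f,b_j\rangle b_j$. This operator is symmetric, positive semidefinite and of rank at most $m$. Moreover
$$(e^{-tJ}We^{tJ}f)(\theta)=\sum_jD(\theta+t-s_j)\,f(s_j-t)\,v_jv_j^T. \tag{7}$$

Third, for $|k|\le d$ put
$$G_k=\frac1{2\pi\phi_k}\sum_j\int_{-\pi}^{\pi}e^{-\jmath ks}\phi(s)H(s_j-s)\,ds\;v_jv_j^T,\qquad R_k=G_k+\alpha I.$$
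Let $R$ act on Fourier coefficients by $f_k\mapsto f_kR_k$. Since $R_{-k}$ is the complex conjugate of $R_k$, the operator $R$ maps $\mathcal X$ to itself. It commutes with $J$.

Because $H(s_j-s)=H_j$ for $|s|\le\beta$, we have
$$G_k-G=\frac1{2\pi\phi_k}\sum_j\int_{\beta<|s|\le\pi}e^{-\jmath ks}\phi(s)\,[H(s_j-s)-H_j]\,ds\;v_jv_j^T.$$
Now $\phi_k\ge1$ and $\sum_j\|v_j\|^2=N$, so $\|G_k-G\|\le2LN\eta=\alpha$. Hence $R_k+R_k^*\le-2\alpha I$ for every $k$. Parseval's identity gives $R+R^T\le-2\alpha I$.

For $\mu>0$, set
$$A_0=J+\mu R,\qquad W_0=\mu W.$$
These matrices have the required signs and rank.

*Step 3: instability.* Substituting $\varepsilon=(I_N\otimes e^{tJ})y$ in (6) gives
$$\dot y=\mu F(t)y,\qquad F(t)=I_N\otimes R-H(t)\otimes e^{-tJ}We^{tJ}.$$
The two systems have the same monodromy matrix, since $e^{2\pi J}=I$.

Write $y\in\mathcal X^N$ as an $N\times N$ matrix function $Y(\theta)$ whose $i$-th row belongs to agent $i$. Let $\bar F$ be the mean of $F$. By (7) and the substitution $s=s_j-t$, the $k$-th Fourier coefficient of $\bar FY$ is
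$$Y_kR_k-\frac1{2\pi}\sum_j\int_{-\pi}^{\pi}e^{-\jmath ks}H(s_j-s)Y(s)\,ds\;v_jv_j^T,\qquad |k|\le d.$$
For $Y(\theta)=\phi(\theta)I_N$ this equals $\phi_k(R_k-G_k)=\alpha\phi_kI_N$. Thus $\bar FY=\alpha Y$. By Lemma 2.4(3), system (6) is unstable for small $\mu$. ∎

We can now state the main result.

**Theorem 3.2.** Let $\mathcal S$ be a set of averages and let $\delta\ge0$. The level $\delta$ is safe for $\mathcal S$ if and only if
$$\delta\le\delta_Q(\mathcal S).$$
If $\delta>\delta_Q(\mathcal S)$, there is a Riccati triple of level $\delta$, with at most $N(N+1)/2$ inputs, such that for every $T>0$ system (1) is unstable under some periodic $(\mathcal S,T)$-admissible signal. If $\delta_Q(\mathcal S)<0$, one triple with Hurwitz $A$ does this for all levels at once.

**Proof:** Suppose that $\delta\le\delta_Q$, and let $(A,B,P)$ be a triple of level $\delta$. Since (2) is strict, it still holds with some $\gamma<\delta$ in place of $\delta$. Choose $Q$ for this $\gamma$ as in (3). Put $\Pi=Q\otimes P$ and $\mathcal A(H)=I_N\otimes A-H\otimes BB^TP$. For $H\in\mathcal S$,
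$$\begin{aligned}\Pi\mathcal A(H)+\mathcal A(H)^T\Pi&=Q\otimes(PA+A^TP)-(QH+H^TQ)\otimes PBB^TP\\&\le Q\otimes(PA+A^TP-2\gamma PBB^TP)\le-Q\otimes I_n.\end{aligned} \tag{8}$$
So Lemma 2.4(1) applies in the norm $(\varepsilon^T\Pi\varepsilon)^{1/2}$, and $\delta$ is safe.

Suppose now that $\delta>\delta_Q$. Apply Lemma 3.1 to the set $\{H-\delta I:H\in\mathcal S\}$. Let $H(\cdot)$ be a periodic step function with values in $\mathcal S$ such that $H(\cdot)-\delta I$ runs through the $m$ matrices given by the lemma. We obtain $A_0$ and $W_0$. Write $W_0=B_0B_0^T$ with $B_0$ of full column rank, and put
$$A=A_0+\delta W_0,\qquad B=p^{-1/2}B_0,\qquad P=pI_n. \tag{9}$$
The left side of (2) equals $p(A_0+A_0^T)+I_n$, which is negative definite for large $p$. Also $BK=W_0$, so
$$I_N\otimes A-H(t)\otimes BK=I_N\otimes A_0-(H(t)-\delta I)\otimes W_0.$$
This system is unstable, and Lemma 2.4(2) provides the admissible signals. The last assertion is the case $\delta=0$. ∎

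Lemma 3.1 applies to any periodic function that visits the required matrices. This gives a second theorem, in which the signal is prescribed and no averaging over windows takes place.

**Theorem 3.3.** Let $\sigma$ be a periodic signal, let $\mathcal S_\sigma$ be the set of structure matrices that it uses, and let $\delta\ge0$. The gains of all Riccati triples of level $\delta$ achieve consensus under $\sigma$ if and only if $\delta\le\delta_Q(\mathcal S_\sigma)$.

**Proof:** If $\delta\le\delta_Q(\mathcal S_\sigma)$, then (8) gives a common strict Lyapunov function for all modes of (1). Otherwise, use the triple (9) with $H(t)=\mathcal H_{\sigma(t)}$, which takes every value in $\mathcal S_\sigma$. ∎

In particular, long dwell times do not enlarge the set of levels that work for all triples. A dwell time condition must involve further information about the agent and its gain, as the one in [8] does.

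We next compare $\delta_Q$ with $\bar\delta$. They agree when the follower graphs are undirected, by taking $Q=I$. They also agree when $\mathcal S$ is a single matrix, by Lyapunov's theorem. In both cases the rule of [1] is correct. When each directed link can be switched separately, the following dichotomy holds.

**Theorem 3.4.** Let $\bar{\mathcal G}$ be a connected directed graph, and consider sets of averages formed from its subgraphs.

1. If $\bar{\mathcal G}$ has no directed cycle, then $\delta_Q(\mathcal S)=\bar\delta(\mathcal S)$ for every such set.
2. If $\bar{\mathcal G}$ has a directed cycle, there is a finite such set $\mathcal S$ for which no $\delta>0$ is safe. Given $\delta>0$, put $p=\sqrt{2/\delta}$ and
$$A=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad P=\begin{pmatrix}p&1/\omega\\1/\omega&p\end{pmatrix}. \tag{10}$$
For all large $\omega$ this is a Riccati triple of level $\delta$, and for every $T>0$ system (1) is unstable under some periodic $(\mathcal S,T)$-admissible signal.

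**Proof:** (1) Order the followers along the edges. All members of $\mathcal S$ are then triangular, and Lemma 2.5 with blocks of size one gives $\delta_Q\ge\bar\delta$.

(2) The leader reaches the cycle. So we may label the cycle $1\to2\to\dots\to\ell\to1$, with $\ell\ge2$, in such a way that there is an edge $(q,1)$ with $q$ outside it. Let $H_e$ be the structure matrix of the single edge $e$.

We first choose $2\times2$ matrices $M_e\ge0$ of rank at most one so that $\mathcal M=\sum_eH_e\otimes M_e$ has the eigenvalue $-1$. Put $y_i=0$ outside the cycle, and
$$y_i=\begin{pmatrix}3\\0\end{pmatrix}-\frac{i-1}{\ell-1}\begin{pmatrix}2\\-1\end{pmatrix},\qquad 1\le i\le\ell.$$
For $2\le i\le\ell$ we have $y_i^T(y_{i-1}-y_i)\ge1/(\ell-1)>0$. Define
$$M_{(i-1,i)}=\frac{y_iy_i^T}{y_i^T(y_{i-1}-y_i)},\qquad M_{(q,1)}=\frac13\begin{pmatrix}1\\9\end{pmatrix}\begin{pmatrix}1&9\end{pmatrix},\qquad M_{(\ell,1)}=\begin{pmatrix}4\\9\end{pmatrix}\begin{pmatrix}4&9\end{pmatrix},$$
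and let $M_e=0$ on all other edges. Then $(\mathcal My)_i=M_{(i-1,i)}(y_i-y_{i-1})=-y_i$ for $2\le i\le\ell$, and
$$(\mathcal My)_1=M_{(q,1)}y_1+M_{(\ell,1)}(y_1-y_\ell)=\begin{pmatrix}1\\9\end{pmatrix}-\begin{pmatrix}4\\9\end{pmatrix}=-y_1.$$
The remaining rows vanish, so $\mathcal My=-y$.

We next realize these matrix weights by scheduling. The vector $r(s)=(-\sin s,\cos s)^T$ runs over the unit circle. Hence each $M_e$ is a limit of matrices
$$M_e'=\frac1{2\pi}\int_0^{2\pi}w_e(s)\,r(s)r(s)^T\,ds$$
with positive $2\pi$-periodic step functions $w_e$. Fix such functions so that $\mathcal M'=\sum_eH_e\otimes M_e'$ has an eigenvalue with negative real part. After multiplying all of them by one small constant, we also have $\sum_ew_e<1$.

Let $\mathcal S$ be the finite set of values of $H(s)=\sum_ew_e(s)H_e$. Each value is the mean over a window in which the single edges and the empty graph take turns. So $\mathcal S$ is a set of averages, and it does not depend on $\delta$.

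For (10) we have $PA+A^TP=\operatorname{diag}(-2,2)$ and $PB=(1/\omega,p)^T$. As $\omega\to\infty$, the matrix $P$ tends to $pI_2$ and the left side of (2) tends to $-I_2$. Thus (10) is a Riccati triple for large $\omega$.

Finally, consider (1) with $H(\omega t)$ in place of $\mathcal H_{\sigma(t)}$. Put $s=\omega t$ and $\varepsilon=(I_N\otimes e^{tA})\xi$. Since $e^{-tA}B=r(s)$ and $BK=pBB^T+O(1/\omega)$, we get
$$\frac{d\xi}{ds}=\frac1\omega\left[-p\,H(s)\otimes r(s)r(s)^T+O(1/\omega)\right]\xi.$$
The mean of the leading term is $-p\mathcal M'$. Parts (3) and (2) of Lemma 2.4 finish the proof. ∎

**Remark 3.5.** Replacing (2) by the Riccati equation does not remove the counterexamples. In (9), let $Z=-p(A_0+A_0^T)$. In the coordinates $Z^{1/2}x$, the same feedback comes from a solution of (2) with equality.

**Remark 3.6.** A triple of level $0$ is a strictly passive agent with output $B^TPx$, and the protocol is then plain output coupling. By Theorem 3.3, a periodic network is stable for all such agents exactly when $\delta_Q(\mathcal S_\sigma)\ge0$.

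The proof of Theorem 3.3 uses no graph property of the matrices. It therefore also covers leaderless consensus, with $U^T\mathcal LU$ in place of $\mathcal H$. Here $\mathcal L$ is the Laplacian, and the columns of $U$ form an orthonormal basis of $\mathbf 1^\perp$. If the set of graphs is closed under relabeling, averaging $Q$ over permutations makes it a multiple of the identity. The exact threshold is then the least value of $x^T\mathcal Lx$ over these graphs and over unit vectors $x\perp\mathbf 1$. This is the smallest of their algebraic connectivities in the sense of Wu [18].

The failures above concern the design rule. A suitable gain still exists. Indeed, if $(A,B,P)$ has level $\delta$ and $\kappa\ge1$, then $(A,B,\kappa P)$ has level $\delta/\kappa$. So when $\delta_Q>0$, multiplying the gain of [1] by $\bar\delta/\delta_Q$ repairs it. In general one can use a factor that depends on the agent. We record this for completeness, and the Appendix gives the proof, which is a routine high-gain argument.

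**Proposition 3.7.** For every Riccati triple and every set of averages $\mathcal S$ there is $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ there is $T>0$ such that $K=\kappa B^TP$ achieves consensus under all $(\mathcal S,T)$-admissible signals.

## 4. Observer-Based Leader-Following Consensus

Suppose now that the agents have outputs $Cx_i$, so that agent $i$ measures only $Cz_i$. With $\hat\varepsilon_0=0$, the protocol that leads to the observer error equations of [1] is
$$\dot{\hat\varepsilon}_i=A\hat\varepsilon_i+Bu_i+K_oC(\hat z_i-z_i),\qquad u_i=F\hat\varepsilon_i,\qquad \hat z_i=\sum_{j\in\mathcal N_i(t)}(\hat\varepsilon_j-\hat\varepsilon_i).$$
For $e=\hat\varepsilon-\varepsilon$, it gives
$$\dot\varepsilon=[I_N\otimes(A+BF)]\varepsilon+(I_N\otimes BF)e,\qquad \dot e=[I_N\otimes A-\mathcal H_{\sigma(t)}\otimes K_oC]e. \tag{11}$$
An *observer design of level $\delta$* consists of $(A,B,C,F,P)$ with $A+BF$ Hurwitz, $P>0$ and
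$$AP+PA^T-2\delta PC^TCP+I_n<0. \tag{12}$$
Its observer gain is $K_o=PC^T$.

**Theorem 4.1.** Let $\mathcal S$ be a set of averages and let $\delta\ge0$. The following statements are equivalent.

1. For every observer design of level $\delta$ there is $T>0$ such that consensus is achieved under all $(\mathcal S,T)$-admissible signals.
2. $\delta\le\delta_Q(\mathcal S)$.

**Proof:** Let $\delta\le\delta_Q$. Choose $\gamma<\delta$ for which (12) still holds, and a corresponding $Q$. With $\Pi=Q\otimes P^{-1}$ and $\mathcal A(H)=I_N\otimes A-H\otimes PC^TC$, the computation (8) becomes
$$\Pi\mathcal A(H)+\mathcal A(H)^T\Pi\le Q\otimes(P^{-1}A+A^TP^{-1}-2\gamma C^TC)\le-Q\otimes P^{-2}.$$
By Lemma 2.4(1), $e\to0$ exponentially when $T$ is small. Since $A+BF$ is Hurwitz, $\varepsilon\to0$ as well.

Let $\delta>\delta_Q$. Take $A$ and $P=pI_n$ from (9), and put $C=p^{-1/2}B_0^T$. Then (12) holds and $K_oC=W_0$. So for every $T$, some admissible signal gives an unbounded solution $e$ of (11). Complete the design with $B=I_n$ and $F=-cI_n$, where $c>0$ is large.

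Suppose that $\varepsilon$ were bounded. Integrating the first equation of (11) shows that $\int_t^{t+h}e\,ds$ is bounded in $t$ for each fixed $h$. The second equation has bounded coefficients, so for a small fixed $h$ this integral has norm at least $h\|e(t)\|/2$. Then $e$ would be bounded, a contradiction. ∎

## 5. Illustrative Examples

Both examples are invariant under relabeling of the followers. As in [11], we may therefore average $Q$ over permutations.

**Example 5.1 (Two followers).** In each window, one follower hears the leader for a share $a$ of the time. The other follower hears the first for the remaining share $b=1-a$. Either follower may play either role, and $a,b\ge\theta>0$. The set $\mathcal S_\theta$ consists of the matrices
$$H=\begin{pmatrix}a&0\\-b&b\end{pmatrix}$$
and their images under exchange of the followers. Clearly $\bar\delta=\theta$. We may take $Q$ with diagonal entries $1$ and off-diagonal entries $-q$, where $|q|<1$.

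Let $\theta=1/2$, and put $u=1/2-\gamma\ge0$. The determinant of $QH+H^TQ-2\gamma Q$ is $4u^2(1-q^2)-1/4$. So (3) requires $u\ge1/4$, and $q=0$ attains this bound. Thus $\delta_Q=1/4$, exactly half of $\bar\delta$.

For general $\theta$, the determinant of $QH+H^TQ$ is the concave function
$$\Delta_b(q)=4b(a+qb)-(q+b)^2,\qquad \Delta_b(\tfrac12)=3ab-\tfrac14,\qquad \Delta_b'(\tfrac12)=4b^2-2b-1.$$
If $\theta\ge1/10$, the choice $q=1/2$ shows that $\delta_Q>0$.

If $\theta\le1/11$, consider $b=1/11$ and $b=10/11$. Both give $\Delta_b(1/2)=-1/484$. The derivative at $1/2$ is negative for the first and positive for the second. Hence for every $q$, one of the two determinants is at most $-1/484$. By continuity, (3) also fails for slightly negative $\gamma$, so $\delta_Q<0$.

Thus time shares as uneven as $9:1$ leave some positive level safe. With shares of $10:1$ no level is safe, and the protocol can destabilize Hurwitz agents, which would have tracked the leader with no control at all.

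**Example 5.2 (Spanning trees).** Let $\mathcal S$ consist of the structure matrices of all directed spanning trees rooted at the leader. Every graph is connected and every eigenvalue is $1$, so $\bar\delta=1$. The symmetrized $Q$ acts on $\mathbf 1^\perp$ as a positive scalar. Therefore $\delta_Q\le x^THx/x^Tx$ for all $H\in\mathcal S$ and all nonzero $x\perp\mathbf 1$.

Let $k\ge1$ and $N\ge2k+2$. Attach two hubs to the leader and $k$ leaves to each hub. Give the hubs the values $\pm\sqrt k$ and their leaves the values $\pm1$, with matching signs. Attach any remaining followers to the leader, with value $0$. Then $x^THx=2k(2-\sqrt k)$ and $x^Tx=4k$, so
$$\delta_Q\le1-\tfrac12\sqrt k.$$
For $N\ge10$, no positive level is safe. By Theorem 3.3, each positive level also fails for some agent under any periodic signal that visits all the trees, however slowly.

## 6. Conclusions

Under sufficiently short windows of joint connectivity, the Riccati design at level $\delta$ is valid for all agents and all solutions of the inequality exactly when $\delta\le\delta_Q$. The same threshold governs the observer-based protocol and, with the graphs in place of their averages, each periodic signal. It equals the eigenvalue margin for undirected and for acyclic networks, while it can be negative with only two followers.

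The general counterexample uses up to $N(N+1)/2$ inputs, and its order depends on the graphs, the level and the schedule. We have not determined the threshold for single-input agents, or for agents of a prescribed order. Theorem 3.4 shows that even for single-input agents of order two, every positive level can fail.

## Appendix

**Proof of Lemma 2.6:** Let $\mathcal C$ be the convex cone of finite sums of matrices $Hvv^T+vv^TH^T$, with $H\in\mathcal S$ and $v\in\mathbb R^N$. Suppose that $\mathcal C$ contains no negative definite matrix. Separating it from the open cone of negative definite matrices gives a nonzero $Q\ge0$ with $QH+H^TQ\ge0$ for all $H\in\mathcal S$.

If $Qx=0$, then $x^T(QH+H^TQ)x=0$. Semidefiniteness gives $(QH+H^TQ)x=0$, that is, $QHx=0$. So $\ker Q$ is a common invariant subspace, and irreducibility forces $Q>0$. This contradicts $\delta_Q<0$.

Hence some sum $\sum_{j=1}^m(H_jv_jv_j^T+v_jv_j^TH_j^T)$ is negative definite. By Carathéodory's theorem for cones, we may take $m\le N(N+1)/2$. The quadratic form of this sum vanishes on any vector orthogonal to all the $v_j$. Therefore $X=\sum_jv_jv_j^T$ is positive definite. Replacing $H$ by $X^{-1/2}HX^{1/2}$ and $v_j$ by $X^{-1/2}v_j$ gives (5). ∎

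**Proof of Lemma 2.7:** We use the transfer matrix of the Ising chain. Let $a=1/\cos(\beta/2)>1$, $b=\sqrt{a^2-1}$ and $\zeta=e^{\jmath\theta/2}$. Put
$$M=\begin{pmatrix}a\zeta&b\zeta\\b\zeta^{-1}&a\zeta^{-1}\end{pmatrix},\qquad \psi(\theta)=\operatorname{tr}M^{2d}.$$
We have $\det M=1$ and $\operatorname{tr}M=2a\cos(\theta/2)$. For $\beta\le|\theta|\le\pi$ the trace lies in $[0,2]$, so both eigenvalues have modulus one and $|\psi|\le2$.

Expand $\psi$ as a sum over cyclically read words in $\{1,2\}^{2d}$. A word with $d+k$ ones contributes a positive multiple of $e^{\jmath k\theta}$. Exchanging the two letters shows that the coefficients for $k$ and $-k$ agree. The word $1^{d+k}2^{d-k}$ contributes $a^{2d-2}b^2$ if $|k|<d$, and $a^{2d}$ if $|k|=d$. So every coefficient with $|k|\le d$ is at least $a^{2d-2}b^2$. For large $d$, the polynomial $\phi=\psi/(a^{2d-2}b^2)$ has the required properties. ∎

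**Proof of Proposition 3.7:** We first find a norm in which all the flows $e^{-tH}$, $H\in\mathcal S$, contract. Such contraction for integrators is classical [12].

Write $(Hx)_i=\sum_{j=0}^Nw_{ij}(x_i-x_j)$, with $x_0=0$ and $0\le w_{ij}\le1$. By connectivity and compactness, there is $\vartheta\in(0,1]$ such that every nonempty set of followers receives total weight at least $\vartheta$ from outside, for every $H\in\mathcal S$. Put $\rho=\vartheta/(2N^2)$ and $\|x\|=\sum_{k=1}^N\rho^k|x|_{(k)}$, where $|x|_{(k)}$ is the $k$-th largest modulus of an entry of $x$.

This norm is monotone and $e^{-tH}$ is entrywise nonnegative, so it suffices to consider nonnegative solutions of $\dot x=-Hx$. Solutions are analytic, so the order of their entries is piecewise constant. On one piece, relabel so that $x_1\ge\dots\ge x_N\ge x_{N+1}=0$, where $N+1$ denotes the leader. Expanding each difference into consecutive gaps gives
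$$\frac d{dt}\|x\|\le-\sum_{k=1}^N(x_k-x_{k+1})(\vartheta\rho^k-N^2\rho^{k+1})\le-\frac{\vartheta\rho^N}2x_1\le-\frac{\vartheta\rho^N}2\|x\|.$$
Thus $\|e^{-tH}\|\le e^{-\lambda t}$ with $\lambda=\vartheta\rho^N/2$.

Now choose agent coordinates in which $P=I$ and $BB^T=\operatorname{diag}(0,\Lambda)$, where $\Lambda$ is diagonal and $\Lambda\ge\lambda_0I>0$. By (2), $A+A^T<2\delta BB^T$ in these coordinates. Hence the upper left block $A_{11}$, if present, is Hurwitz.

Let $(E_1\ E_2)$ be the matrix with rows $\varepsilon_i^T$, partitioned accordingly. For a constant $H\in\mathcal S$ and the gain $\kappa B^TP$,
$$\dot E_1=E_1A_{11}^T+E_2A_{12}^T,\qquad \dot E_2=E_1A_{21}^T+E_2A_{22}^T-\kappa HE_2\Lambda.$$
Let $|E|$ be the sum of the norms of the columns of $E$, and let $V_1=\int_0^\infty|E_1e^{sA_{11}^T}|\,ds$. For a constant $c$ independent of $H$ and $\kappa$, the upper Dini derivatives satisfy
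$$D^+V_1\le-|E_1|+c|E_2|,\qquad D^+|E_2|\le c|E_1|+(c-\kappa\lambda\lambda_0)|E_2|.$$
The norm $V=(c+1)V_1+|E_2|$ therefore satisfies $D^+V\le-|E_1|-|E_2|$ whenever $\kappa\lambda\lambda_0\ge(c+1)^2$. Lemma 2.4(1) completes the proof. ∎
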